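# Quickest Change Detection for Edge Appearance in General Ising Models with Unknown Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly new edges can be detected in an Ising model on $d$ nodes when the pre-change graph is known, its weights are not, and the average run length to false alarm must be at least $\alpha$. Lin proved that the delay $\log\alpha/D(f_1\|f_0)$ is attainable when the model has fixed size, has no external field, and is a forest before and after the change. We remove these three restrictions. For every fixed Ising model, the optimal delay is $(1+o(1))\log\alpha/I$, where $I$ is the divergence from the post-change law to the family of models on the old graph. We show that $I=D(f_1\|f_0)$ for all weights exactly when no cycle contains both an old and a new edge.

Our main result is a phase transition for growing networks with maximum degree $\Delta$ and interaction strength at most $\beta$. If $(\Delta-1)\tanh\beta<1$, a local procedure attains $\log\alpha/I$ as soon as $\log d=o(\log\alpha)$, although the unknown weights may far outnumber the samples it uses. If $(\Delta-1)\tanh\beta>1$, there are graphs on which no procedure attains this delay for all weights while $\log\alpha=o(d)$. The latter range is best possible up to a logarithmic factor.

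**Keywords:** Quickest change detection, Ising models, nuisance parameters, uniqueness threshold

# Chapter 1 Introduction

The wiring of a network is often easier to know than the strength of its links. An operator may have a complete map of which sensors interact and no calibration of those interactions. It is then natural to ask whether the map alone is enough to notice promptly that a link has appeared where none should be.

Quickest change detection makes the question precise. When the laws $f_0$ and $f_1$ before and after the change are known, the least possible delay at false alarm run length $\alpha$ is asymptotically $\log\alpha/D(f_1\|f_0)$ [13]. The main theorem of Lin's thesis [12, Theorem 3.3.2] attains this delay from the pre-change graph alone. It assumes a zero-field Ising model of fixed size whose graph is still a forest after the new edges are added. The thesis extends this to a single bridge between components with loops, and it leaves general Ising models open.

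In Lin's setting the unknown weights cancel from the likelihood ratio. Once a new edge closes a cycle they no longer cancel, and two difficulties arise. First, a change in the old weights can imitate part of the effect of the new edge. Second, there may be of order $d$ old weights, so fitting all of them can cost much more than $\log\alpha$. We address both.

1. In Chapter 3, we give one procedure for arbitrary graphs, fields and new edges. It is first-order optimal on every fixed instance among procedures that know only the structure. For bounded degrees and weights and a bounded number of new edges, it remains optimal when $\log d=o(\log\alpha)$, provided that $(\Delta-1)\tanh\beta<1$ or that the pre-change model is a zero-field forest. For every $\beta$, it is within a constant factor of the known-weight delay (Theorem 3.4.2). We also determine the graphs for which knowing the weights gives no advantage at all (Theorem 3.5.1).

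2. In Chapter 4, we prove that the threshold $(\Delta-1)\tanh\beta=1$ is sharp. Above it, every procedure loses a constant factor on some instance as long as $\log\alpha=o(d)$, whatever its computing power (Theorem 4.2.1).

## 1.1 Contribution

In fixed dimension, the divergence from $f_1$ to the pre-change class is a familiar quantity. It appears in Mei's work on unknown pre-change parameters [14] and in the recent work of Ram and Ramdas [16], who attain the corresponding delay for bounded means. We do not claim this rate as a new principle. The usual route to it maximizes the likelihood over the whole pre-change class, which costs about $\frac12\log n$ nats per parameter on $n$ samples [6]. For an Ising model with order $d$ weights, this cost is negligible only when $\alpha$ is more than exponentially large in $d$.

Sharp delays in growing dimension are known for independent streams with a known pre-change law [2]. Sequential tests for large Gaussian graphical models are studied in [9]. For Ising models, [3, 4, 15] study the order of the sample complexity of fixed-sample tests. To our knowledge, earlier work does not give the optimal delay constant for an Ising model whose unknown weights outnumber the samples.

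Our first contribution is to show that below the threshold, almost all of $I$ is available within a bounded distance of the new edges. It is therefore enough for $\alpha$ to be superpolynomial in $d$, and no global partition function is needed. Our second contribution is the converse, which shows that above the threshold an exponentially large $\alpha$ is necessary. Together with the cycle criterion, these results answer Lin's question for edge appearance in Ising models, and they contain his theorem as the case with no cycles.

Several tools are borrowed. Conditional likelihoods for Markov random fields go back to Besag [1], and our false alarm bound is in the spirit of universal inference [19]. The correlation estimates use Weitz's self-avoiding walks [20] and a martingale argument like Külske's [10]. The converse uses a random-sign prior, as in [7], and low-temperature graphs as amplifiers, an idea familiar from Sly's hardness reduction [17].

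# Chapter 2 Backgrounds

## 2.1 Quickest Change Detection (QCD)

The observations $\mathbf x^{(1)},\mathbf x^{(2)},\dots$ are independent, with law $f_0$ before an unknown time $\nu$ and law $f_1$ from time $\nu$ on. All pre-change and post-change laws in this paper are strictly positive on a finite set. A procedure is a stopping time $T\ge1$ of the observations. Logarithms are natural, and $L=\log\alpha$.

**Definition 2.1.1** (Lorden's criteria [13]).
$$\mathbf{WADD}(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu\big[(T-\nu)^+\mid \mathbf x^{(1)},\dots,\mathbf x^{(\nu-1)}\big],\qquad \mathbf{ARL2FA}(T)=\mathbb E_\infty[T].$$

Both of our converses start from the following form of an argument of Lai [11].

**Lemma 2.1.1.** *Suppose that $T$ has mean at least $\alpha$ when all observations have law $f$, and let $n<\alpha$ be a positive integer. There is a stopping time $\tau\ge1$ such that $P_f(\tau\le n)\le n/\alpha$ and, for every pair $(f_0,f_1)$,*
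$$\mathbb E_{f_1}[\tau-1]\le\mathbf{WADD}(T).$$

*Proof.* Some $j\ge0$ satisfies $P_f(T>jn)>0$ and $P_f(T\le jn+n\mid T>jn)\le n/\alpha$. Otherwise $\mathbb E_fT\le n\sum_jP_f(T>jn)<n\sum_j(1-n/\alpha)^j=\alpha$.

Hence some history of length $jn$, on which $T$ has not stopped, gives conditional probability at most $n/\alpha$ to stopping in the next $n$ steps. Let $\tau$ be $T-jn$ after this history. The history has positive probability under every $f_0$, so it is included in the essential supremum. $\square$

## 2.2 Ising Models

Let $V$ be a set of $d$ nodes with spins $\mathbf x\in\{-1,1\}^V$. To treat fields as edges, add a ghost node $0$ with $x_0=1$. A *structure* $\mathcal E$ is a set of pairs in $V\cup\{0\}$, where $\{0,u\}\in\mathcal E$ means that $u$ may carry a field. For $e=\{u,u'\}$, write $x_e=x_ux_{u'}$.

**Definition 2.2.1** (Ising model). For $\theta\in\mathbb R^{\mathcal E}$,
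$$f_\theta(\mathbf x)=\frac1{Z(\theta)}\exp\Big\{\sum_{e\in\mathcal E}\theta_ex_e\Big\}.$$

Degrees and distances refer to the graph that $\mathcal E$ induces on $V$, without the ghost. For a vector $v$ indexed by pairs, put $g_v(\mathbf x)=\sum_ev_ex_e$, and let $\|v\|$ be its Euclidean norm. The equation $(\Delta-1)\tanh\beta=1$ marks the uniqueness threshold of the Ising model on the infinite $\Delta$-regular tree.

# Chapter 3 QCD for Edge Increase in General Ising Models

We first describe the procedure and establish two properties of the information it collects. We then prove optimality and compare with the case of known weights. The correlation estimates are deferred to the last section.

## 3.1 Problem Setting

1. Before the change, the law is $f_0=f_\theta$. **The structure $\mathcal E$ is known and $\theta$ is unknown.**
2. After the change, the law is $f_1\propto f_0\exp\{\sum_{e\in A}\eta_ex_e\}$. Here $A$ is an unknown nonempty set of pairs in $V$, disjoint from $\mathcal E$, and the weights $\eta_e\ne0$ are unknown.

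A procedure is *valid* if $\mathbf{ARL2FA}(T)\ge\alpha$ for every $\theta\in\mathbb R^{\mathcal E}$. Define
$$I=\inf_{\theta'\in\mathbb R^{\mathcal E}}D(f_1\|f_{\theta'}).$$

Fix constants $\Delta\ge3$, $\beta$, $\lambda$ and $s$. An instance is *bounded* if:

- its pre-change degrees are at most $\Delta$, and $|A|\le s$;
- its old interactions have magnitude at most $\beta$;
- its fields and new weights have magnitude at most $\lambda$.

Every single instance is bounded for suitable constants, and the procedure will not need to know them. In this chapter $c,C>0$ depend only on these four constants and may change from line to line. Limits are taken as $\alpha\to\infty$ along an arbitrary sequence of bounded instances, so $d$ may grow and $\eta$ may shrink.

## 3.2 Proposed Algorithm

Let $B$ be a candidate for $A$, and let $R\ge1$ be an integer. For $R<d$, let $V_R$ be the set of nodes within distance $R$ of an endpoint of $B$. For $R\ge d$, let $V_R=V$. Let $S_R$ be the set of edges of $\mathcal E$, ghost edges included, that touch $V_R$. Put $k=|S_R|+|B|$.

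We condition on the products along all the other old edges. Write $\mathbf x'\sim\mathbf x$ if $x'_e=x_e$ for all $e\in\mathcal E\setminus S_R$, and define
$$p_w(\mathbf x)=\frac{e^{g_w(\mathbf x)}}{\sum_{\mathbf x'\sim\mathbf x}e^{g_w(\mathbf x')}},\qquad w\in\mathbb R^{S_R\cup B}.$$
This is the conditional law in any Ising model on $\mathcal E\cup B$ whose weights on $S_R\cup B$ are $w$. All remaining weights cancel.

For the window of the last $n$ samples at time $t$, let $\ell(w)=\sum_{l=t-n+1}^t\log p_w(\mathbf x^{(l)})$ and
$$\Lambda_{t,n}(B,R)=\max_{w\in[-n,n]^{S_R\cup B}}\ell(w)-\sup_{w:\,w_B=0}\ell(w).$$
The second optimization is over all real weights on $S_R$. The procedure $T^*$ stops at the first $t$ for which some $n\le t$, some $B$ and some $R\le d$ satisfy
$$\Lambda_{t,n}(B,R)\ge\log(4\alpha n^2d)+2|B|\log d+2k\log(3n).\tag{3.1}$$

If $\mathcal E\cup B$ is a zero-field forest and $S_R$ is replaced by the empty set, then $p_w/p_0=\prod_{e\in B}(1+x_e\tanh w_e)$. This is the likelihood ratio used in [12].

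## 3.3 Important Properties

In this section $B=A$. Let $\mathcal F_R$ be the $\sigma$-field generated by $(x_e)_{e\in\mathcal E\setminus S_R}$. For $v\in\mathbb R^{\mathcal E\cup A}$, define
$$G_R(v)=\log\mathbb E_{f_1}[e^{g_v}\mid\mathcal F_R]-g_v,\qquad F_R(v)=\mathbb E_{f_1}G_R(v),\qquad I_R=\inf_{v:\,v_A=-\eta}F_R(v).$$
The function $G_R$ is convex in $v$, vanishes at $0$, and has partial derivatives bounded by $2$ in absolute value. It depends only on the coordinates in $S_R\cup A$. On those coordinates,
$$G_R(v)=\log(p_{w^\circ}/p_{w^\circ+v}),\qquad w^\circ=(\theta_{S_R},\eta).$$

By Jensen's inequality, $F_R$ increases with $R$. For $R\ge d$ it equals
$$F(v)=\log\mathbb E_{f_1}e^{g_v}-\mathbb E_{f_1}g_v,$$
the divergence from $f_1$ to the model with weights $(\theta,\eta)+v$. Thus $I_R$ increases to $I_d=I$.

The first property holds for every $\beta$, with a constant that does not depend on $R$ or $d$.

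**Lemma 3.3.1** (Curvature). *There is $c_0>0$ such that every $v$ supported on $S_R\cup A$ with $\|v\|\le1$ satisfies*
$$\mathbb E_{f_1}e^{-G_R(v)/2}\le e^{-c_0\|v\|^2}.\tag{3.2}$$
*Moreover, $I_R$ is attained at a vector $v^*$ supported on $S_R\cup A$, and*
$$\|v^*\|^2\le CI_R,\qquad c\|\eta\|^2\le I_R\le I\le D(f_1\|f_0)\le C\|\eta\|^2.\tag{3.3}$$

*Proof.* Put $m_u=\sum_{e\ni u}|v_e|$. Every edge of $S_R\cup A$ touches $V_R$, and the post-change graph on $V_R$ has a proper colouring with $\Delta+s+1$ colours. Some colour class $U$ therefore satisfies
$$c\|v\|^2\le\sum_{u\in U}m_u^2\le C\|v\|^2.$$
Let $\mathbf z$ be the spins outside $U$. They determine $\mathcal F_R$.

Consider the probability law $\tilde f=f_1e^{-G_R(v)}$. Given $\mathbf z$, the spins in $U$ are independent under both $f_1$ and $\tilde f$. If spin $u$ has conditional field $h_u$ under $f_1$, its field under $\tilde f$ is $h_u+y_u$, where
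$$y_u=\sum_{e=\{u,u'\}}v_ex_{u'}.$$
Both fields are bounded by $C$. Since $\log\cosh$ is strongly convex on bounded intervals, the Bhattacharyya coefficient of the two conditional laws of $x_u$ satisfies
$$\frac{\cosh(h_u+y_u/2)}{\sqrt{\cosh h_u\,\cosh(h_u+y_u)}}\le e^{-cy_u^2}.$$
Apply the Cauchy–Schwarz inequality to the sum over $\mathbf z$, and then use $\sum_Uy_u^2\le C$:
$$\big(\mathbb E_{f_1}e^{-G_R(v)/2}\big)^2=\Big(\sum_{\mathbf x}\sqrt{f_1\tilde f}\Big)^2\le\mathbb E_{f_1}e^{-2c\sum_Uy_u^2}\le1-c'\sum_{u\in U}\mathbb E_{f_1}y_u^2.$$
Some assignment of the neighbours of $u$ gives $|y_u|=m_u$. That assignment has probability at least $c$, because degrees and conditional fields are bounded. Thus $\mathbb E_{f_1}y_u^2\ge cm_u^2$, which proves (3.2).

Jensen's inequality now gives $F_R(v)\ge2c_0\|v\|^2$ for $\|v\|\le1$. By convexity,
$$F_R(v)\ge2c_0\min\{\|v\|^2,\|v\|\}$$
for all $v$ supported on $S_R\cup A$. Hence a minimizer exists. Hoeffding's lemma gives $D(f_1\|f_0)=F((0,-\eta))\le s\|\eta\|^2/2\le C$. These two bounds and $\|v^*\|\ge\|\eta\|$ yield (3.3). $\square$

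The second property says that a bounded radius captures almost all of $I$. It needs one of two conditions:

- **(U)** $(\Delta-1)\tanh\beta<1$.
- **(F)** $\mathcal E$ is a forest with no ghost edges. Here $\beta$ is arbitrary, and the new edges may close cycles.

Under either condition, Lemma 3.6.2 provides the following estimates. For all $v$,
$$F(v)\le C\|v\|^2.\tag{3.4}$$
For $r'>r$ and every function $\psi$ of $(x_e)_{e\in S_r\cup A}$,
$$\big|\mathbb E_{f_1}[\psi\mid\mathcal F_{r'}]-\mathbb E_{f_1}\psi\big|\le C_rq^{\,r'-r}\|\psi\|_\infty.\tag{3.5}$$
Here $q<1$ depends only on $\Delta$ and $\beta$, and $C_r$ denotes a constant that may also depend on $r$.

**Lemma 3.3.2** (Locality). *For each $\varepsilon\in(0,1)$ there is $R=R(\varepsilon,\Delta,\beta,\lambda,s)$ such that $I\le(1+C\varepsilon)I_R$ for every bounded instance satisfying (U) or (F).*

*Proof.* We cut off the local minimizer at an annulus where it is small. The resulting vector will be almost as good for the global problem.

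Let $J=\lceil\varepsilon^{-2}\rceil$. Take radii $1=r_0<r_1<\dots<r_J=R$, to be fixed below, and let $v^*$ attain $I_R$. For some $j<J$, the restriction $v''$ of $v^*$ to $S_{r_{j+1}}\setminus S_{r_j}$ satisfies $\|v''\|\le\varepsilon\|v^*\|$. Write $r=r_j$ and $r'=r_{j+1}$, and let $v'$ be the restriction of $v^*$ to $S_r\cup A$.

*Removing the annulus.* We have $F_{r'}(v'+v'')=F_{r'}(v^*)\le I_R$, and
$$v'=(1-\varepsilon)(v'+v'')+\varepsilon\,(v'+v''-v''/\varepsilon).$$
The vector in the last parentheses has norm at most $2\|v^*\|$. Convexity, (3.3) and (3.4) give
$$F_{r'}(v')\le I_R+C\varepsilon\|v^*\|^2\le(1+C\varepsilon)I_R.\tag{3.6}$$
This constant does not depend on the radii.

*Removing the conditioning.* Put $\omega=\mathbb E_{f_1}[e^{g_{v'}}\mid\mathcal F_{r'}]/\mathbb E_{f_1}e^{g_{v'}}$. Then $\mathbb E_{f_1}\omega=1$ and
$$F(v')-F_{r'}(v')=-\mathbb E_{f_1}\log\omega.$$
Since $|S_r|\le C_r$ and $\|v'\|^2\le CI_R\le C$, we have $|e^{g_{v'}}-1|\le C_r\sqrt{I_R}$ and $e^{g_{v'}}\ge1/C_r$. Applying (3.5) to $\psi=e^{g_{v'}}-1$ gives
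$$|\omega-1|\le C_rq^{\,r'-r}\sqrt{I_R}.$$
Choose the radii successively, each so much larger than the preceding one that this bound is at most $\min\{1/2,\sqrt{\varepsilon I_R}\}$. Because $I_R\le C$, the choice does not depend on the instance. Then
$$-\mathbb E_{f_1}\log\omega\le\mathbb E_{f_1}(\omega-1)^2\le\varepsilon I_R.$$
Finally, $v'_A=-\eta$, so $I\le F(v')$. Together with (3.6), this proves the lemma. $\square$

## 3.4 Performance of Proposed Algorithm

**Theorem 3.4.1.** *The procedure $T^*$ is valid for every structure and every $\alpha>1$. Consider bounded instances and radii $R\le d$, both of which may vary with $\alpha$, and let $k=|S_R|+|A|$. If $\log d+k\log(L/I_R)=o(L)$, then*
$$\mathbf{WADD}(T^*)\le(1+o(1))\frac L{I_R}.$$

*Proof for WADD.* Fix $\varepsilon>0$ and let $n=\lceil(1+\varepsilon)L/I_R\rceil$. By (3.3), $n\ge cL$. Eventually $n\ge k$ and $w^\circ\in[-n,n]^{S_R\cup A}$. The threshold in (3.1) for $(n,A,R)$ is $L+o(L)$.

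Take a window of $n$ post-change samples, and let $\widehat G(v)$ be the sum of $G_R(v)$ over the window, for $v\in\mathbb R^{S_R\cup A}$. Then
$$\Lambda_{t,n}(A,R)\ge\inf_{v:\,v_A=-\eta}\widehat G(v).$$
We treat large and small $v$ separately.

Put $\rho=\min\{1,\sqrt{I_R}\}$, so that $\rho\ge c\sqrt{I_R}$. The sphere of radius $\rho$ has a $1/(n\sqrt k)$-net with at most $(3n\sqrt k)^k=e^{o(L)}$ points. At each net point, (3.2) and Markov's inequality give
$$P_{f_1}\big(\widehat G(v)\le c_0n\rho^2\big)\le e^{-c_0n\rho^2/2}\le e^{-cL}.$$
The function $\widehat G$ is $2n\sqrt k$-Lipschitz. Hence, with probability tending to one, it is at least $c_0n\rho^2/2$ on the whole sphere. On this event, convexity and $\widehat G(0)=0$ give $\widehat G(v)\ge c_0n\rho\|v\|/2$ outside the sphere. For a suitable constant $C_1$, it follows that
$$\widehat G(v)\ge nI_R\qquad\text{whenever }\|v\|\ge C_1\sqrt{I_R}.$$

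If $v_A=-\eta$ and $\|v\|\le C_1\sqrt{I_R}$, convexity and (3.3) give
$$\widehat G(v)\ge\widehat G(v^*)-C\sqrt{I_R}\,\|\nabla_{S_R}\widehat G(v^*)\|.$$
The first term has mean $nI_R$. Its variance is at most $CnkI_R$, because $|G_R(v^*)|\le2\sqrt k\|v^*\|$. The gradient is a sum of $n$ independent vectors, which are centred because $v^*$ is a minimizer. Its expected squared norm is thus at most $4nk$. The right side is therefore $nI_R-O_P(\sqrt{kL})=nI_R-o_P(L)$.

It follows that the window satisfies (3.1) with probability $1-o(1)$. Consecutive disjoint windows starting at $\nu$ are independent of each other and of the past. Hence $\mathbf{WADD}(T^*)\le n/(1-o(1))$, and we let $\varepsilon\downarrow0$.

*Proof for ARL2FA.* Suppose that all samples have law $f_\theta$, and fix $t,n,B,R$. For each fixed $w$, the variable $\exp\{\ell(w)-\ell((\theta_{S_R},0))\}$ has mean one.

The grid of mesh $1/n$ in $[-n,n]^k$ has at most $(3n^2)^k$ points, and rounding to it changes $\ell$ by at most $k$. Markov's inequality and a union bound give
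$$P_\infty\big(\Lambda_{t,n}(B,R)\ge y\big)\le(3en^2)^ke^{-y}\le(3n)^{2k}e^{-y}.$$
Also, $\sum_{B\ne\emptyset}d^{-2|B|}\le e^{1/2}-1<1$. Summing over $n$, $B$ and $R$ shows that (3.1) occurs at a given time with probability at most $1/(2\alpha)$. Thus $P_\infty(T^*\le t)\le t/(2\alpha)$, and
$$\mathbb E_\infty T^*\ge\sum_{t\ge0}\Big(1-\frac t{2\alpha}\Big)^+\ge\alpha.\qquad\square$$

**Theorem 3.4.2** (Main theorem). *Let $\alpha\to\infty$ along bounded instances with $\log(d/I)=o(\log\alpha)$.*

*(a) Every valid procedure satisfies $\mathbf{WADD}(T)\ge(1-o(1))\log\alpha/I$.*

*(b) The procedure $T^*$ satisfies*
$$\mathbf{WADD}(T^*)=(1+o(1))\frac{\log\alpha}{I}$$
*if (U) holds, if (F) holds, or if $d\log(L/I)=o(L)$. The last case includes every fixed Ising model with any fixed set of new edges.*

*(c) Without any of these three conditions, $\mathbf{WADD}(T^*)\le C\log\alpha/D(f_1\|f_0)$ for all large $\alpha$.*

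*Proof.* (a) We may assume $\mathbf{WADD}(T)\le L/I$. Let $f_{\theta^*}$ attain $I$, and put $n=\lceil L^2/I\rceil$, so that $\log n=o(L)$. Apply Lemma 2.1.1 with $f=f_{\theta^*}$. The event $\{\tau\le n\}$ has probability at most $n/\alpha$ under $f_{\theta^*}$. By Markov's inequality, it has probability at least $1-1/L$ under $f_1$. Wald's identity and the data processing inequality give
$$I\,(\mathbf{WADD}(T)+1)\ge I\,\mathbb E_{f_1}\min\{\tau,n\}\ge\Big(1-\frac1L\Big)\log\frac\alpha n-\log2.$$
The right side is $(1-o(1))L$, and $I\le C$.

(b) Under (U) or (F), use the radius from Lemma 3.3.2, or $d$ if that is smaller. Then $k$ is bounded, so Theorem 3.4.1 gives delay at most $(1+C\varepsilon+o(1))L/I$. Let $\varepsilon\downarrow0$. In the third case use $R=d$, for which $I_R=I$ and $k\le Cd$.

(c) Use $R=1$ in Theorem 3.4.1. By (3.3), $I_1\ge cD(f_1\|f_0)$. $\square$

Under (U) or (F), the search can be restricted to $|B|\le s$ and to the single radius of Lemma 3.3.2. The restricted procedure is still valid, and its delay is at most $(1+C\varepsilon+o(1))L/I$. For each window it solves $O(d^{2s})$ concave maximization problems of bounded dimension. The likelihood ratios involve only sign flips of the at most $2k$ components of $\mathcal E\setminus S_R$ that meet $S_R\cup B$. The partition function of the whole network is never computed.

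## 3.5 Implications

By Theorem 3.4.2, not knowing the weights multiplies the optimal delay on a fixed instance by $D(f_1\|f_0)/I$. We now decide when this factor is one. Call a simple cycle of $\mathcal E\cup A$ *mixed* if it contains an edge of $\mathcal E$ and an edge of $A$. Cycles through the ghost node count.

**Theorem 3.5.1.** *If there is no mixed cycle, then $I=D(f_1\|f_0)$ for all $(\theta,\eta)$. If there is a mixed cycle, then $I<D(f_1\|f_0)$ outside a closed set of weights of Lebesgue measure zero.*

*Proof.* The function $\theta'\mapsto D(f_1\|f_{\theta'})$ is convex, so $I=D(f_1\|f_0)$ exactly when its gradient vanishes at $\theta$. This says that
$$\mathbb E_{f_1}x_e-\mathbb E_{f_0}x_e=\frac{\partial}{\partial\theta_e}\log\frac{Z(\theta,\eta)}{Z(\theta,0)}=0\qquad\text{for all }e\in\mathcal E.\tag{3.7}$$
Writing $e^{w_ex_e}=(1+x_e\tanh w_e)\cosh w_e$ and summing over spins gives the classical expansion
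$$Z(w)=2^d\prod_e\cosh w_e\sum_{H\text{ even}}\ \prod_{e\in H}\tanh w_e.$$
The sum runs over edge sets $H$ in which every node has even degree. Each such set is an edge-disjoint union of cycles.

If no cycle is mixed, $H$ is even exactly when $H\cap\mathcal E$ and $H\cap A$ are both even. The sum then factorizes, and (3.7) holds.

Otherwise, put positive weights on one mixed cycle and zero weights elsewhere. Then $Z(\theta,\eta)/Z(\theta,0)$ is a function of $\eta$ times $1+\prod_{e\text{ on the cycle}}\tanh w_e$. The derivative in (3.7) is positive for each old edge on that cycle. It is therefore a nonzero real analytic function of the weights, and its zero set is closed and null. $\square$

A zero-field forest has no cycles, so Theorems 3.4.2 and 3.5.1 recover [12, Theorem 3.3.2]. They also allow cycles made entirely of old edges or entirely of new edges. On the other hand, if two components both carry unknown fields, a bridge between them closes a mixed cycle through the ghost. The zero-field assumption in [12] therefore cannot simply be dropped from that theorem.

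## 3.6 Some Lemmas

Put $p=\tanh\beta$. Let $\Gamma_{ij}$ be the sum of $p^{\text{length}}$ over self-avoiding paths from $i$ to $j$ in the pre-change graph on $V$, with $\Gamma_{ii}=1$. Let $\operatorname{osc}_j\psi$ be the largest change in $\psi$ caused by flipping spin $j$.

**Lemma 3.6.1.** *In an Ising model on any subgraph, with interactions bounded by $\beta$ and arbitrary fields,*
$$\big|\mathbb E[\psi\mid x_i=1]-\mathbb E[\psi\mid x_i=-1]\big|\le\sum_j\Gamma_{ij}\operatorname{osc}_j\psi.$$

*Proof.* We induct on the number of nodes, counting only paths in the subgraph. Setting the argument $x_i$ of $\psi$ to $1$ in both expectations costs at most $\operatorname{osc}_i\psi$.

The two conditional laws are Ising models on the graph without $i$, and their fields differ by $2\theta_{iu}$ at each neighbour $u$ of $i$. Change these fields one at a time. A change at $u$ leaves the law given $x_u$ unchanged and moves $P(x_u=1)$ by at most $\tanh|\theta_{iu}|\le p$. By induction, its effect on the expectation is at most $p$ times the asserted bound for $u$ in the graph without $i$. Prefixing $i$ to those paths and summing over $u$ completes the step. $\square$

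**Lemma 3.6.2.** *Under (U) or (F), the estimates (3.4) and (3.5) hold.*

*Proof.* We first prove (3.5) with $f_0$ in place of $f_1$, together with
$$\log\mathbb E_{f_0}e^{g_v-\mathbb E_{f_0}g_v}\le C\|v\|^2\qquad(v\in\mathbb R^{\mathcal E}).\tag{3.8}$$
We may assume $r'<d$, since otherwise $\mathcal F_{r'}$ is trivial.

*Case (U).* Let $q=(\Delta-1)p<1$. The paths of length at least $m$ from a given node have total weight at most $Cq^m$. In particular, the symmetric matrix $\Gamma$ has bounded row sums and hence bounded operator norm.

Put $o_j=\operatorname{osc}_jg_v$, so that $\|o\|\le C\|v\|$. Reveal the spins one at a time. Revealed spins act as fields on the others. By Lemma 3.6.1, the Doob martingale increment of $g_v$ at node $i$ has conditional range at most $(\Gamma o)_i$. Hoeffding's lemma bounds the left side of (3.8) by $\|\Gamma o\|^2/8\le C\|v\|^2$.

In (3.5), $\psi$ depends only on the spins in $V_{r+1}$, while the spins outside $V_{r'}$ determine $\mathcal F_{r'}$. Change the outside spins one at a time. By Lemma 3.6.1, the conditional mean of $\psi$ moves in total by at most
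$$2\|\psi\|_\infty\sum_{j\in V_{r+1}}\sum_{i\notin V_{r'}}\Gamma_{ij}\le C_rq^{\,r'-r}\|\psi\|_\infty.$$

*Case (F).* Let $q=p$. The variables $(x_e)_{e\in\mathcal E}$ are independent under $f_0$, so Hoeffding's lemma gives (3.8).

Expand $\psi$ into at most $C_r$ monomials $\prod_{u\in U}x_u$ with $U\subseteq V_{r+1}$. The coefficients are at most $\|\psi\|_\infty$ in magnitude. If some tree contains an odd number of nodes of $U$, flipping that tree shows that the monomial has conditional mean zero.

Otherwise the monomial equals $\prod_{e\in H}x_e$, where $H\subseteq\mathcal E$ is the edge set whose odd-degree nodes are $U$. If $H\subseteq S_{r'}$, its conditional mean is constant. If not, $H$ contains a path from $U$ to a node outside $V_{r'}$, because every leaf of $H$ lies in $U$. At least $r'-r$ edges of this path belong to $S_{r'}$. By independence, the conditional mean has magnitude at most $q^{r'-r}$. Summing over the monomials gives the estimate.

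*Passage to $f_1$.* Put $h=\sum_{e\in A}\eta_ex_e$, so that $|h|\le s\lambda$. We have
$$\mathbb E_{f_1}[\psi\mid\mathcal F_{r'}]=\frac{\mathbb E_{f_0}[\psi e^h\mid\mathcal F_{r'}]}{\mathbb E_{f_0}[e^h\mid\mathcal F_{r'}]}.$$
The denominator is at least $e^{-s\lambda}$. Applying the estimate for $f_0$ to the numerator and the denominator proves (3.5).

For (3.4), let $v\in\mathbb R^{\mathcal E\cup A}$ and $X=g_v-\mathbb E_{f_0}g_{v_{\mathcal E}}$. The coordinates in $A$ contribute at most $\sqrt s\|v\|$ to $|X|$. From (3.8) and $f_1\le e^{2s\lambda}f_0$ we get
$$P_{f_1}(|X|>y\|v\|)\le Ce^{-cy^2}\qquad(y\ge0).$$
Such a tail bound implies $\log\mathbb E_{f_1}e^{X-\mathbb E_{f_1}X}\le C\|v\|^2$ [18, Proposition 2.5.2 and Lemma 2.6.8]. The left side is $F(v)$. $\square$

# Chapter 4 QCD for Edge Increase beyond the Uniqueness Threshold

Throughout this chapter, $\Delta\ge3$, $(\Delta-1)\tanh\beta>1$, and $\eta>0$ are fixed. In this regime a new edge can influence distant parts of the network. We show that many small old weights can offset part of this influence while remaining almost invisible in $o(d)$ samples.

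## 4.1 Problem Setting

Let $N$ be the largest even integer with $3N\le d$. Lemma 4.3.1 provides a graph on $N$ nodes with degrees at most $\Delta$, a node $u$, and $M$ *terminals* of degree at most $\Delta-1$. In the zero-field model with all weights $\beta$, the correlations $r_i$ between $u$ and the terminals satisfy
$$\sum_{i=1}^Mr_i\ge c_2N\tag{4.1}$$
for a constant $c_2>0$. In particular, $M\ge c_2N$ and $M^{-1}\sum_ir_i^2\ge c_2^2$.

The structure $\mathcal E$ consists of two copies of this graph and $M$ middle nodes. Middle node $i$ is joined to terminal $i$ of each copy. We write $a_i,m_i,a_i'$ for these three spins. Isolated nodes bring the total to $d$. All degrees are at most $\Delta$, and there are no fields.

Fix a small constant $\zeta>0$, and define $\delta>0$ by $\frac M2\log\cosh2\delta=\zeta$. Each $\sigma\in\{-1,1\}^M$ defines an instance.

1. Before the change, all edges inside the copies have weight $\beta$. The edges from $m_i$ to $a_i$ and to $a_i'$ have weights $\sigma_i\delta$ and $-\sigma_i\delta$.
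2. After the change, one new edge of weight $\eta$ joins $u$ to its copy $u'$.

For large $d$ we have $\delta\le\beta$, so these instances are bounded. Write $f_{1,\sigma}$ for the post-change law and $I(\sigma)$ for its information number $I$. By (3.3), $I(\sigma)$ is bounded away from zero and infinity.

## 4.2 Performance of Any Algorithm

**Theorem 4.2.1.** *There are $\zeta,\gamma>0$, depending only on $\Delta,\beta,\eta$, with the following property. Let $\alpha\to\infty$ with $\log\alpha=o(d)$. For all large $\alpha$, every valid procedure for this structure has an instance $\sigma$ on which*
$$\mathbf{WADD}(T)\ge(1+\gamma)\frac{\log\alpha}{I(\sigma)}.$$
*This holds even if the procedure knows the location and weight of the new edge.*

*Proof.* Let $\hat f$ be the model on $\mathcal E$ with weight $\beta$ inside the copies and weight zero on the middle edges. Let $\mathbf z$ denote all spins except the middle ones. Put
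$$\xi_i=\frac{a_i-a_i'}2,\qquad W=\frac1M\sum_ia_ia_i',\qquad\mu=\tanh2\delta.$$
Since $\mu^2=1-e^{-4\zeta/M}$, we have $M\mu^2/4\to\zeta$ and $M\mu^4=O(1/d)$.

Under $f_{1,\sigma}$ and given $\mathbf z$, the middle spins are independent with means $\sigma_i\mu\xi_i$. Summing them out shows that $\mathbf z$ has the law
$$\pi(\mathbf z)\propto\hat f(\mathbf z)\exp\{\eta x_ux_{u'}-\zeta W\},$$
which does not depend on $\sigma$. Let $D_0$ be the divergence from $\pi$ to the $\mathbf z$-marginal of $\hat f$.

Let $\kappa(y)=y^2/2+O(y^4)$ be the divergence from a sign with mean $y$ to a fair sign, and put $\rho=\tanh\eta$. Because $|W|\le1$, comparison with $\zeta=0$ gives
$$D_0=\kappa(\rho)+O(\zeta),\qquad w_i:=\mathbb E_\pi[a_ia_i']=\rho r_i^2+O(\zeta),\tag{4.2}$$
uniformly in $i$ and $d$. We show that $I(\sigma)$ exceeds $D_0$ by a constant, and that no procedure has delay below $L/D_0$ to first order for every $\sigma$.

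*Proof for the information number.* The chain rule gives
$$D(f_{1,\sigma}\|\hat f)=D_0+\sum_i\frac{1-w_i}2\,\kappa(\mu).$$

We construct a law $g$ with the same old-edge moments as $f_{1,\sigma}$. Draw $\mathbf z$ from $\pi$ and flip the whole first copy with probability $1/2$. Then draw the middle spins independently with means $\sigma_i\mu(1-w_i)\xi_i$, where $\xi_i$ is computed after the flip.

The flip preserves the edge products inside each copy and makes $\mathbb E_g[a_ia_i']=0$. Under both $g$ and $f_{1,\sigma}$, therefore,
$$\mathbb E[m_ia_i]=-\mathbb E[m_ia_i']=\sigma_i\mu(1-w_i)/2.$$
The density of $\mathbf z$ under $g$, relative to $\hat f$, is proportional to $\cosh(\eta x_ux_{u'}-\zeta W)$. It is thus $1+O(\zeta)$ uniformly, and its divergence is $O(\zeta^2)$. Hence
$$D(g\|\hat f)=O(\zeta^2)+\sum_i\tfrac12\kappa\big(\mu(1-w_i)\big).$$

For any $\theta'$, the function $\log(f_{\theta'}/\hat f)$ is affine in the old-edge products. Its mean under $f_{1,\sigma}$ equals its mean under $g$, which is at most $D(g\|\hat f)$. Consequently,
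$$I(\sigma)\ge D(f_{1,\sigma}\|\hat f)-D(g\|\hat f)\ge D_0+\frac{\mu^2}4\sum_iw_i(1-w_i)-O(\zeta^2)-o(1).$$
By (4.1) and (4.2), the right side is at least $D_0+\zeta\rho(1-\rho)c_2^2-O(\zeta^2)-o(1)$. Fix $\zeta$ small enough. Then $D_0$ lies between two positive constants, and for some $\gamma_0>0$,
$$I(\sigma)\ge D_0+\gamma_0\qquad\text{for all }\sigma\text{ and all large }d.\tag{4.3}$$

*Proof for WADD.* Fix $\varepsilon\in(0,1)$ and let $n=\lfloor(1-\varepsilon)L/D_0\rfloor$. Let $\bar P$ be the average of $f_{1,\sigma}^{\otimes n}$ over uniformly distributed $\sigma$. Its likelihood ratio with respect to $\hat f^{\otimes n}$ is
$$\prod_{l=1}^n\frac{\pi(\mathbf z^{(l)})}{\hat f(\mathbf z^{(l)})}\ \prod_{i=1}^MQ_i,\qquad Q_i=\frac12\sum_{\sigma_i=\pm1}\prod_{l=1}^n\big(1+\sigma_i\mu\xi_i^{(l)}m_i^{(l)}\big).$$
Under $\bar P$, the logarithm of the first product is a sum of independent, uniformly bounded terms with mean $D_0$. It equals $nD_0+o_P(L)$.

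For the second product, condition on all the $\mathbf z^{(l)}$, and let $n_i\le n$ count the samples with $\xi_i^{(l)}\ne0$. Its conditional mean under $\bar P$ equals its conditional second moment under fair middle spins, which is
$$\prod_i\frac{(1+\mu^2)^{n_i}+(1-\mu^2)^{n_i}}2\le\cosh(n\mu^2)^M\le e^{Mn^2\mu^4/2}=e^{O(L^2/d)}=e^{o(L)}.$$
By Markov's inequality, the full likelihood ratio is at most $e^{(1-\varepsilon/2)L}$ with $\bar P$-probability tending to one.

Apply Lemma 2.1.1 with $f=\hat f$. Then
$$\bar P(\tau\le n)\le o(1)+e^{(1-\varepsilon/2)L}\,\frac n\alpha=o(1).$$
Some $\sigma$ therefore has $P_{f_{1,\sigma}}(\tau>n)=1-o(1)$. On that instance,
$$\mathbf{WADD}(T)\ge(1-\varepsilon-o(1))\frac L{D_0}.$$
Combining this with (4.3) and choosing $\varepsilon$ small proves the theorem. $\square$

On these instances, Theorem 3.4.2(b) attains $L/I$ once $d\log d=o(L)$. The range $L=o(d)$ in Theorem 4.2.1 is therefore within a logarithmic factor of the largest possible.

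## 4.3 Some Lemmas

We use two published facts.

- If $\Delta\ge3$ and $p'>1/(\Delta-1)$, bond percolation with parameter $p'$ on a uniformly random $\Delta$-regular graph on $N$ nodes has, with probability tending to one, a component of size at least $cN$. Here $c=c(\Delta,p')>0$ [8].
- In a zero-field Ising model with all weights $\beta>0$, the correlation of two spins is at least the probability that they are connected in bond percolation with parameter $\tanh\beta$. This follows from the random-cluster representation and its comparison inequality [5, Theorems 1.16 and 3.21].

**Lemma 4.3.1.** *There is $c_2=c_2(\Delta,\beta)>0$ such that, for every large even $N$, a graph with the properties stated in Section 4.1, including (4.1), exists.*

*Proof.* Let $p=\tanh\beta$, and choose $\varepsilon>0$ with $p'=(1-\varepsilon)p>1/(\Delta-1)$. By the first fact, some $\Delta$-regular graph on $N$ nodes satisfies
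$$\sum_{u\ne a}P_{p'}(u\leftrightarrow a)\ge c'N^2,$$
where $u\leftrightarrow a$ means that the two nodes are connected by open edges.

Generate this percolation in two stages. First delete each edge with probability $\varepsilon$, obtaining a graph $H$, and call a node a terminal if it has lost an edge. Then open each edge of $H$ with probability $p$.

Fix $u\ne a$ and two edges at $a$. A simple path from $u$ to $a$ avoids at least one of them. For one of the two edges, say $e$, the event that $u\leftrightarrow a$ without using $e$ therefore has probability at least $\frac12P_{p'}(u\leftrightarrow a)$. This event is independent of the deletion of $e$, so
$$P(a\text{ is a terminal and }u\leftrightarrow a)\ge\frac\varepsilon2P_{p'}(u\leftrightarrow a).$$
Sum over $u\ne a$ and average over $H$ and $u$. For some $H$ and $u$, the expected number of terminals connected to $u$ in $p$-percolation on $H$ is at least $\varepsilon c'N/2$. The second fact gives (4.1). $\square$

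# Chapter 5 Conclusion

## 5.1 Summary

For a fixed Ising model, the pre-change structure is enough to detect new edges with delay $\log\alpha/I$, and this is first-order optimal among valid procedures. It matches the known-weight delay for all weights exactly when there is no mixed cycle.

For growing bounded networks with $\log(d/I)=o(\log\alpha)$, the structure always suffices up to a constant factor. The exact constant $1/I$ is attained by local statistics below the uniqueness threshold and on zero-field forests. Above the threshold, attaining it for all weights can require a run length exponential in the size of the network.

## 5.2 Future Work

We have not treated the critical case $(\Delta-1)\tanh\beta=1$, and we have not identified the optimal constant above the threshold when $\log d\ll\log\alpha\ll d$. The radius in Lemma 3.3.2 does not depend on $d$, but our proof makes it grow very quickly with $1/\varepsilon$. A practical implementation would need a better estimate. Finally, our converses use the worst-case history in Lorden's criterion. They do not address criteria that average over the pre-change data.

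# References

[1] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*, 1974.

[2] H. P. Chan. Optimal sequential detection in multi-stream data. *Annals of Statistics*, 2017.

[3] C. Daskalakis, N. Dikkala, and G. Kamath. Testing Ising models. *IEEE Transactions on Information Theory*, 2019.

[4] A. Gangrade, B. Nazer, and V. Saligrama. Limits on testing structural changes in Ising models. *Advances in Neural Information Processing Systems*, 2020.

[5] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

[6] Y. Hao and P. Grünwald. E-values for exponential families: the general case. arXiv:2409.11134, 2024.

[7] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[8] S. Janson. On percolation in random graphs with given vertex degrees. *Electronic Journal of Probability*, 2009.

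[9] H. Keshavarz, G. Michailidis, and Y. Atchadé. Sequential change-point detection in high-dimensional Gaussian graphical models. arXiv:1806.07870, 2018.

[10] C. Külske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Communications in Mathematical Physics*, 2003.

[11] T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 1998.

[12] J.-W. Lin. *Quickest Change Detection for Structural Changing Ising Model*. Master's thesis, National Taiwan University, 2021.

[13] G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 1971.

[14] Y. Mei. Sequential change-point detection when unknown parameters are present in the pre-change distribution. *Annals of Statistics*, 2006.

[15] M. Neykov and H. Liu. Property testing in high dimensional Ising models. arXiv:1709.06688, 2017.

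[16] A. Ram and A. Ramdas. Asymptotically optimal sequential change detection for bounded means. arXiv:2602.05272, 2026.

[17] A. Sly. Computational transition at the uniqueness threshold. *IEEE Symposium on Foundations of Computer Science*, 2010.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *Proceedings of the National Academy of Sciences*, 2020.

[20] D. Weitz. Counting independent sets up to the tree threshold. *ACM Symposium on Theory of Computing*, 2006.
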